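\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Jal}{J_{\text{al}}}
\newcommand{\Jopt}{J_{\text{opt}}}
\newcommand{\scrit}{\sigma^2_{\text{crit}}}
\newcommand{\sopt}{\sigma^2_{\text{opt}}}
\newcommand{\sesc}{\sigma^2_{\text{esc}}}

\title{Beyond alignment: the exact phase boundary and the\\ outcome of learning in noisy linear recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intrinsic noise can make it optimal for a regularized recurrent neural network (RNN) to give up on its task. For a linear RNN trained to integrate white noise, Vastola and Rajan located this transition under the ansatz that all weights align with one direction. Does the unrestricted network behave the same way? We solve the model without the ansatz and find that, with two or more neurons, it does not. The optimal loss has a closed form, and the true transition lies strictly above the aligned one. Every nontrivial critical point is aligned, but all of them are strict saddles. We also classify the losses at which learning can stall as the weights diverge. It follows that, whenever the origin is linearly unstable, learning from small random weights visits the aligned solution and goes on to beat it. Under an explicit condition on the noise spectrum, which covers isotropic noise and any fixed noise with weak enough regularization, learning converges to the global optimum. In this limit the target time constant is learned exactly, the readout vanishes, and the recurrent weights diverge.
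\end{abstract}

\section{Introduction}

A noisy network can protect a signal by making it large, but large weights are costly. When noise and cost are both high, the best available strategy may be to produce no output at all. It is natural to ask where this collapse occurs, and what a network learns before it does.

Linear RNNs trained to integrate white noise make these questions precise. \citet{bordelon} described how, without noise, small initial weights align with a single direction, after which learning is low-dimensional. \citet{vr} added intrinsic noise and a penalty on the read-in and readout weights. They argued from a leading-order expansion that the weights align with the least noisy direction. They then solved for the noise level at which the resulting three-parameter model collapses. To our knowledge, theirs is the sharpest existing description of this transition. It is exact for one neuron, but it leaves open whether the aligned solution is optimal, or even locally stable, in a larger network.

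There is reason for doubt. Aligned connectivity is symmetric, whereas non-normal connectivity such as a feedforward chain can support memory \citep{goldman} and protect it from noise \citep{ganguli,ritter}. \citet{qian} recently analyzed how weight, activity, and noise costs select between aligned and amplifying solutions of a recall task. These works do not prove that gradient flow finds the amplifying solutions. Global convergence is known for related linear-systems problems when the algorithm is modified by a projection \citep{hardt}, or by a special regularizer and reconditioning \citep{umenberger}.

Here we study the objective of \citet{vr} over all of its parameters, for any number $N\ge2$ of neurons. We establish three things.
\begin{itemize}
\item We compute the optimal loss and show that \textbf{the true phase boundary lies strictly above the aligned one}. We also find the sharp rate at which bounded recurrent weights approach the optimum.
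\item We find all nontrivial critical points and show that \textbf{every aligned solution is a strict saddle}.
\item We prove that \textbf{rich regime learning, when it leaves the origin, ends below the aligned loss}. It reaches the global optimum provided no noise eigenvalue lies in an explicit window just above the smallest one.
\end{itemize}

\section{Mathematical formulation}
\label{sec:math}

The state $r\in\R^N$ and output $y$ obey
\begin{equation}
\dot r=Ar+x(t)u+n(t),\qquad y=v^\top r,\qquad A:=W-\gamma I,
\end{equation}
where $\gamma>0$, the input $x$ is unit white noise, and the intrinsic noise $n$ is white with positive definite covariance $S$. We write $\sigma^2$ for the smallest eigenvalue of $S$. The trainable parameters are $\theta=(u,v,W)$. A network is \emph{stable} if every eigenvalue of $A$ has negative real part. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\infty)$.

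\subsection{Objective function}

The target filter is $f_*(t)=e^{-c_*t}$ with $c_*>0$, and the regularization strength is $\kappa>0$. As in \citet{qian}, it is convenient to use the adjoint trajectory $g(t):=e^{A^\top t}v$. The learned filter is $f=u^\top g$, and the objective of \citet{vr} is
\begin{equation}\label{eq:J}
\boxed{\ J(\theta)=\tfrac12\|u^\top g-f_*\|^2+\tfrac12\|S^{1/2}g\|^2+\tfrac\kappa2\left(|u|^2+|v|^2\right)\ }\ .
\end{equation}
It is analytic on the open set of stable networks. On the whole parameter space it takes values in $[0,\infty]$, and it is lower semicontinuous by Fatou's lemma. A \emph{trivial} network has $u=v=0$ and loss $J_0:=\frac12\|f_*\|^2=1/(4c_*)$.

\subsection{Learning dynamics}

Starting from a stable network, the \emph{gradient flow} $d\theta/d\tau=-\nabla J$ is defined for as long as the network stays stable. We do not want to assume that this is forever, since $J$ need not blow up when a mode that is invisible to the readout loses stability. We therefore use the standard continuation by minimizing movements \citep{ags}. Take implicit gradient steps
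\begin{equation}\label{eq:prox}
\theta_{k}\in\operatorname*{argmin}_\theta\left\{J(\theta)+\frac{|\theta-\theta_{k-1}|^2}{2\eta}\right\},\qquad\theta_0=\theta(0),
\end{equation}
and call any locally uniform limit of $\tau\mapsto\theta_{\lfloor\tau/\eta\rfloor}$ along a sequence $\eta\to0$ a \emph{learning trajectory}. Learning trajectories exist for all $\tau\ge0$, and they coincide with the gradient flow wherever the latter is defined (Appendix \ref{app:conv}).

\subsection{The aligned theory}

Let $e$ be a unit eigenvector of $S$ with eigenvalue $s$. The \emph{aligned networks} $\mathcal A_e$ are those with $u=\mu e$, $v=\nu e$, and $W=(\gamma-c)ee^\top$, where $c>0$. On this set $J$ equals
\begin{equation}\label{eq:j}
j_s(\mu,\nu,c)=J_0+\frac{(\mu^2+s)\nu^2}{4c}-\frac{\mu\nu}{c+c_*}+\frac\kappa2(\mu^2+\nu^2).
\end{equation}
\citet{vr} showed that the minimum of $j_s$ is
\begin{equation}\label{eq:Jal}
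\Jal(s):=J_0-\max_{c>0}\,c\,[h_s(c)]_+^2,\qquad h_s(c):=\frac1{c+c_*}-\sqrt{\kappa^2+\frac{\kappa s}{2c}}\ .
\end{equation}
This is below $J_0$ exactly when $s$ is below
\begin{equation}\label{eq:scrit}
\scrit:=\sup_{c>0}\left\{\frac{2c}{\kappa(c+c_*)^2}-2\kappa c\right\}.
\end{equation}
Their main result evaluates this threshold. It equals $(1-q^2)^2/q$, where $q^3+q=2\kappa c_*$, if $\kappa c_*<1$, and it is zero otherwise.

\section{Amplification moves the phase boundary}
\label{sec:opt}

An aligned network must pay for both its read-in and its readout. A larger network can avoid the second cost: it can integrate along the least noisy direction, amplify the result through a fast chain, and read it out with a tiny weight. It cannot avoid the first cost, because noise enters together with the input. Our first result says that this strategy is optimal (see Appendix \ref{app:opt}). Define
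\begin{equation}\label{eq:Jopt}
\boxed{\ \Jopt(s):=J_0\left(1-\left[1-\sqrt{2c_*\kappa s}\,\right]_+^2\right),\qquad\sopt:=\frac1{2c_*\kappa}\ }\ .
\end{equation}

\begin{theorem}\label{thm:opt}
Let $N\ge2$. The infimum of $J$, over all networks or over stable ones, is $\Jopt(\sigma^2)$. If $\sigma^2\ge\sopt$, the minimizers are exactly the trivial networks. If $\sigma^2<\sopt$, the infimum is not attained, and every minimizing sequence satisfies
\begin{equation}\label{eq:limit}
\begin{gathered}
f\to\left(1-\sqrt{2c_*\kappa\sigma^2}\right)f_*\ \text{ in }L^2,\qquad v\to0,\qquad|W|\to\infty,\\
(S-\sigma^2I)u\to0,\qquad|u|^2\to\sqrt{\sigma^2/(2c_*\kappa)}-\sigma^2 .
\end{gathered}
\end{equation}
In this case, as $K\to\infty$ with everything else fixed,
\begin{equation}\label{eq:rate}
\inf_{|W|\le K}J-\Jopt(\sigma^2)=\Theta\!\left(K^{-\frac{2N-2}{2N-1}}\right).
\end{equation}
\end{theorem}

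\paragraph{The aligned threshold is always too low.} The first term in Eq.~\ref{eq:scrit} is at most $1/(2c_*\kappa)$, with equality only at $c=c_*$, so $\scrit<\sopt$ for every $\kappa$. For $c_*=1$ and $\kappa=0.2$, the boundary moves from about $2.15$ to $2.5$. For $\kappa c_*\ge1$, the aligned theory predicts collapse at every noise level, whereas the full model still has a nontrivial phase. The expression $1/(2c_*\kappa)$ appears in \citet{vr} as a small-$\kappa$ approximation to $\scrit$. In the full model it is exact for all $\kappa$.

\paragraph{Noise lowers the gain but does not change the time constant.} The aligned solution is always too slow, with $c<c_*$ (Lemma \ref{lem:aligned}). The optimal filter has exactly the shape of the target. Approaching it requires unbounded transient amplification, since $g(0)=v\to0$ while $g$ converges to a nonzero function. A stable normal matrix cannot provide this, because it gives $|g(t)|\le|v|$.

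\paragraph{Other targets obey the same law.} Given one spare neuron, only the energy of the target matters.

\begin{proposition}\label{prop:general}
Replace $f_*$ by any nonzero $L^2$ function. Then
\[
\inf J\ge\tfrac12\|f_*\|^2-\tfrac12\left[\|f_*\|-\sqrt{\kappa\sigma^2}\,\right]_+^2 .
\]
Equality holds if $f_*$ is the filter of a stable network with $N-1$ neurons. The phase boundary is then $\sigma^2=\|f_*\|^2/\kappa$.
\end{proposition}

\section{Every aligned solution is a saddle}
\label{sec:saddle}

Theorem \ref{thm:opt} would say little about learning if the aligned solution were a local minimum. It never is (see Appendix \ref{app:saddle}).

\begin{theorem}\label{thm:saddle}
Let $N\ge2$. A nontrivial stable network is a critical point of $J$ if and only if
\[
u=\mu e,\qquad v=\nu e,\qquad Ae=A^\top e=-ce,
\]
where $e$ is a unit eigenvector of $S$ with eigenvalue $s<\scrit$ and $(\mu,\nu,c)$ minimizes $j_s$. At every such point, the Hessian of $J$ has at least $N-1$ negative eigenvalues.
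\end{theorem}

The loss decreases along directions that create a loop between $e$ and the rest of state space. The ansatz cannot see these directions, even though it is exactly preserved by the dynamics.

Since the optimum lies at infinity, we must also know where learning can stall as $W$ diverges. Call a network with finite loss \emph{$\delta$-critical} if, along every smooth curve through it on which $J$ is finite and differentiable, the derivative of $J$ at that network is at most $\delta$ times the speed in absolute value. For a stable network this just means $|\nabla J|\le\delta$. The following is our main technical result (see Appendix \ref{app:infinity}).

\begin{theorem}\label{thm:infinity}
Suppose that $\theta_k$ is $\delta_k$-critical, that $J(\theta_k)$ is bounded, and that $\delta_k(1+|W_k|)\to0$. Then every limit point of $J(\theta_k)$ belongs to the finite set
\begin{equation}
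\boxed{\ \mathcal V:=\{J_0\}\cup\{\Jal(s),\ \Jopt(s)\ :\ s\text{ an eigenvalue of }S\}\ }\ .
\end{equation}
\end{theorem}

Limits of this kind are known as generalized critical values. \citet{kranz} use their finiteness, for smooth definable losses, to show that gradient flow is asymptotically optimal once it comes within some unspecified margin of the infimum. Knowing the values explicitly lets us start from small random weights instead.

\section{Rich regime learning leaves the aligned solution behind}
\label{sec:rich}

\subsection{Dynamics below the aligned loss}

The only elements of $\mathcal V$ below $\Jal(\sigma^2)$ have the form $\Jopt(s)$. They correspond to the amplifying strategy, applied along an eigenvector with noise level $s$. Only $s=\sigma^2$ can occur when
\begin{equation}\label{eq:gap}
S\text{ has no eigenvalue in the open interval }(\sigma^2,\ \sigma^2+2c_*\kappa).
\end{equation}
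This condition allows $\sigma^2$ to have any multiplicity. It holds for isotropic noise at every $\kappa$, and for any fixed $S$ once $\kappa$ is small enough.

\begin{theorem}\label{thm:conv}
Let $N\ge2$, and suppose the gradient flow reaches a loss below $\Jal(\sigma^2)$. Then there is an eigenvalue $\bar s<\sigma^2+2c_*\kappa$ of $S$ such that every learning trajectory with the same initial condition satisfies
\[
\limsup_{\tau\to\infty}J(\theta(\tau))\le\Jopt(\bar s)<\Jal(\sigma^2).
\]
In particular, if Eq.~\ref{eq:gap} holds, then
\begin{equation}\label{eq:global}
\boxed{\ \lim_{\tau\to\infty}J(\theta(\tau))=\Jopt(\sigma^2)=\inf J\ }
\end{equation}
and all the limits in Eq.~\ref{eq:limit} hold as $\tau\to\infty$.

For any $S$, if the gradient flow is defined for all time, its loss converges to $\Jopt(s)$ for an eigenvalue $s\le\bar s$. When $N=2$, it is defined for all time.
\end{theorem}

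The proof is in Appendix \ref{app:conv}. Convergence is necessarily slow. Every learning trajectory has $|W(\tau)|=O(\sqrt\tau)$, so by Eq.~\ref{eq:rate} its excess loss at large $\tau$ is at least a constant times $\tau^{-(N-1)/(2N-1)}$.

\subsection{Dynamics given small initial weights}

It remains to decide when small weights get below the aligned loss. The origin is linearly unstable when $h_{\sigma^2}(\gamma)>0$, a condition that appears in another form in Appendix C of \citet{vr}. Equivalently, $\sigma^2$ must be below
\begin{equation}
\sesc:=\frac{2\gamma}{\kappa(\gamma+c_*)^2}-2\kappa\gamma .
\end{equation}

\begin{theorem}\label{thm:rich}
Let $N\ge2$ and $\theta(0)=\epsilon\xi$, where $\xi$ is a random vector with a density. The following hold with probability tending to one as $\epsilon\to0$.
\begin{enumerate}
\item[(a)] If $\sigma^2>\sesc$, the gradient flow is defined for all time and $(u,v)\to0$.
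\item[(b)] If $\sigma^2<\sesc$, the gradient flow passes within any prescribed distance of a minimizer of $J$ on $\mathcal A_e$, for some $e$ with $Se=\sigma^2e$. It also reaches a loss below $\Jal(\sigma^2)$. Hence all conclusions of Theorem \ref{thm:conv} apply, and under Eq.~\ref{eq:gap} learning converges to the global optimum.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:rich}. Since $\sesc\le\scrit<\sopt$, the full model has three phases.
\begin{center}
\begin{tabular}{lll}
Noise level & Optimum & Learning from small weights\\ \hline
$\sigma^2<\sesc$ & nontrivial & aligns, then beats the aligned solution\\
$\sesc<\sigma^2<\sopt$ & nontrivial & collapses\\
$\sigma^2\ge\sopt$ & trivial & collapses
\end{tabular}
\end{center}
The aligned threshold keeps a meaning in this picture. By Eq.~\ref{eq:scrit}, $\scrit$ is the supremum of $\sesc$ over the leak rate $\gamma$, so it limits what can be learned from small weights.

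\section{The second transition is absent from the full optimum}
\label{sec:frozen}

\citet{vr} found a second transition when the read-in and readout are frozen at the same unit vector. For $\sigma^2\ge3$, no aligned network does better than the zero filter. One extra neuron removes this threshold (see Appendix \ref{app:opt}).

\begin{proposition}\label{prop:frozen}
Let $N\ge2$, fix $u=v=e$ with $|e|=1$ and $Se=\sigma^2e$, and omit the constant regularization term. Then, at every noise level,
\[
\inf_WJ=\frac{\sigma^2}{1+\sigma^2}\,J_0<J_0 .
\]
\end{proposition}

\section{Discussion}

Our results confirm the first part of the account given by \citet{vr}: small weights do align with the least noisy direction, and they do approach the solution of the three-parameter model. With two or more neurons, however, that solution is a plateau. It is a strict saddle, and learning goes on to a lower loss. At the optimum, the recurrent weights act as an amplifier that replaces the readout. This changes the phase boundary, removes the bias in the learned time constant, and sends the readout to zero even in the presence of regularization.

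The advantage of amplification does not require the recurrent weights to be entirely free. By Eq.~\ref{eq:rate}, a small additional penalty $\kappa_W|W|^2$ raises the nontrivial optimum only by $\Theta(\kappa_W^{(N-1)/(3N-2)})$, so the optimum remains below the aligned loss.

\paragraph{Limitations and future work.} When Eq.~\ref{eq:gap} fails, we prove that learning beats the aligned solution, but we do not exclude a limit $\Jopt(s)$ with $\sigma^2<s<\sigma^2+2c_*\kappa$. For $N\ge3$, we do not prove that the network stays stable, so the long-time statements concern the continuation of Sec.~\ref{sec:math} if it does not. We have no upper bound on the convergence time, and we do not treat the borderline case $\sigma^2=\sesc$. Finally, the zero count behind Theorem \ref{thm:infinity} uses the fact that the target has one time scale. Richer targets may have additional limiting losses.

\clearpage
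\appendix

\section{Derivation of the optimal loss}
\label{app:opt}

This appendix proves Theorem \ref{thm:opt} and Propositions \ref{prop:general} and \ref{prop:frozen}. Here and below, $C$ is a positive constant that may change from line to line, $*$ is convolution on $[0,\infty)$, and $\hat\chi(z)=\int_0^\infty e^{-zt}\chi(t)\,dt$.

We write $\K:=\operatorname{span}\{g(t):t\ge0\}$, which is an invariant subspace of $A^\top$. If $J$ is finite, then $A^\top$ is stable on $\K$. Indeed, every orbit in $\K$ is a linear combination of translates of $g$, and hence is square integrable.

\subsection{Completing the square}

Set $M:=S+uu^\top$, $\rho:=u^\top S^{-1}u$, and $g^\circ:=M^{-1}uf_*$. The Sherman--Morrison formula gives $u^\top M^{-1}u=\rho/(1+\rho)$. Completing the square in $g$, as in Wiener filtering, yields
\begin{equation}\label{eq:square}
\tfrac12\|u^\top g-f_*\|^2+\tfrac12\|S^{1/2}g\|^2=\tfrac12\|M^{1/2}(g-g^\circ)\|^2+\frac{J_0}{1+\rho}.
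\end{equation}
Therefore
\begin{equation}\label{eq:decomp}
J=\tfrac12\|M^{1/2}(g-g^\circ)\|^2+\tfrac\kappa2|v|^2+\tfrac\kappa2u^\top(I-\sigma^2S^{-1})u+\left[\frac{J_0}{1+\rho}+\frac{\kappa\sigma^2\rho}2\right].
\end{equation}
The first three terms are nonnegative. Let $\vartheta:=\sqrt{\kappa\sigma^2/(2J_0)}$. The bracket is strictly convex and coercive on $\rho\ge0$. Its minimizer is $\rho_*=[1/\vartheta-1]_+$, and its minimum is $J_0(1-[1-\vartheta]_+^2)$. Nothing so far depends on the form of $f_*$, so this proves the lower bounds in Theorem \ref{thm:opt} and Proposition \ref{prop:general}.

If $\vartheta\ge1$, equality holds exactly when $u=v=0$. From now on let $\vartheta<1$. Equality is then impossible, since it would require both $v=0$ and $g=g^\circ\ne0$. If $J$ tends to the lower bound, the first three terms of Eq.~\ref{eq:decomp} tend to zero and $\rho\to\rho_*$. Since $u^\top g^\circ=\rho f_*/(1+\rho)$, this gives every limit in Eq.~\ref{eq:limit} except $|W|\to\infty$, which follows from Eq.~\ref{eq:Alarge} below.

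\subsection{A chain approaches the bound}

Choose an orthonormal basis with $Se_1=\sigma^2e_1$, and let $u=\sqrt{\sigma^2\rho_*}\,e_1$. Then $g^\circ=\alpha f_*e_1$ for a constant $\alpha>0$, and the excess loss consists of the first two terms of Eq.~\ref{eq:decomp}. For large $K$, put $\omega:=K^{(2N-2)/(2N-1)}$. Define a stable triangular matrix $A^\top$ and a readout by
\[
\dot g_1=-c_*g_1+Kg_2,\qquad\dot g_i=-\omega g_i+Kg_{i+1}\quad(2\le i\le N),\qquad v=\alpha(\omega/K)^{N-1}e_N,
\]
with $g_{N+1}:=0$. Then $|W|\le CK$ and $|v|^2=\alpha^2/\omega$. For $i\ge2$,
\[
g_i(t)=\alpha\left(\frac\omega K\right)^{i-1}\frac{(\omega t)^{N-i}}{(N-i)!}e^{-\omega t},\qquad\text{so}\qquad\|g_i\|^2\le C/\omega.
\]
Moreover, $Kg_2/\alpha$ is the density of a Gamma random variable $T$ with mean $(N-1)/\omega$. Extending $f_*$ by zero to negative times, we have $g_1=\alpha\,\mathbb E f_*(\cdot-T)$. By Jensen's inequality,
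\[
\|g_1-\alpha f_*\|^2\le\alpha^2\,\mathbb E\|f_*(\cdot-T)-f_*\|^2=\alpha^2\,\mathbb E\frac{1-e^{-c_*T}}{c_*}\le\frac{\alpha^2(N-1)}\omega.
\]
The excess loss is thus at most $C/\omega$. This identifies the infimum and proves the upper bound in Eq.~\ref{eq:rate}.

\subsection{No network approaches it faster}

Write the restriction of $A^\top$ to $\K$ in Schur form, as a stable diagonal matrix plus a strictly triangular matrix of norm at most $|A|$. The Duhamel expansion in the triangular part stops after at most $N$ terms. This gives the classical bound \citep{vanloan}
\[
|g(t)|\le|v|\sum_{i<N}\frac{(|A|t)^i}{i!}\le|v|(1+|A|t)^{N-1}.
\]
Suppose $\Delta:=J-\Jopt(\sigma^2)$ is small. By Eq.~\ref{eq:decomp}, $|v|\le\sqrt{2\Delta/\kappa}$, and $|g^\circ|\ge2a$ on $[0,1]$ for a constant $a>0$. The bound above gives $|g(t)|\le a$ for $t\le t_1:=C^{-1}\Delta^{-1/(2N-2)}/|A|$. The first term of Eq.~\ref{eq:decomp} then gives $\Delta\ge\frac12\sigma^2a^2\min(1,t_1)$. For small $\Delta$ this forces $t_1\le C\Delta$, that is,
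\begin{equation}\label{eq:Alarge}
|A|\ge C^{-1}\Delta^{-\frac{2N-1}{2N-2}}.
\end{equation}
This completes the proof of Theorem \ref{thm:opt}.

\subsection{Other targets and frozen weights}

\paragraph{Other targets.} Suppose $f_*$ is the filter of a stable network with $N-1$ neurons. After a change of coordinates, $f_*$ is the first component of $e^{Bt}b$, where $B$ is stable and of size $N-1$. By rescaling the remaining coordinates, we can make the other components as small as we like in $L^2$. With $u$ and $\alpha$ as above, take
\[
A^\top=\begin{pmatrix}B&\alpha\omega^2b\\0&-\omega\end{pmatrix},\qquad v=e_N/\omega.
\]
The first $N-1$ components of $g$ are $\alpha(\omega e^{-\omega t})*(e^{Bt}b)$, and they converge in $L^2$ to $\alpha e^{Bt}b$ as $\omega\to\infty$. The last component and $v$ tend to zero. The excess loss can therefore be made arbitrarily small, which proves Proposition \ref{prop:general}.

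\paragraph{Frozen weights.} If $u=v=e$, then $\rho=1/\sigma^2$ and $g^\circ=ef_*/(1+\sigma^2)$, so Eq.~\ref{eq:square} gives the lower bound in Proposition \ref{prop:frozen}. Take a small nonzero vector $b\perp e$, and set $w_1=e/(1+\sigma^2)+b$ and $w_2=e-w_1$. These vectors are linearly independent, so some stable $A^\top$ has them as eigenvectors with eigenvalues $-c_*$ and $-\omega$. Then $g=w_1e^{-c_*t}+w_2e^{-\omega t}$ tends to $g^\circ$ in $L^2$ as $b\to0$ and $\omega\to\infty$.

\section{Characterization of critical points}
\label{app:saddle}

This appendix proves Theorem \ref{thm:saddle}, along with two lemmas that are used again later.

\subsection{The reduced objective}

\begin{lemma}\label{lem:aligned}
If $s\ge\scrit$, then $j_s$ has no critical point with $(\mu,\nu)\ne0$. If $s<\scrit$, it has exactly two, which differ by the sign of $(\mu,\nu)$. They are its global minimizers, and they have $\mu\nu>0$ and $c<c_*$. The sublevel sets of $j_s$ at levels below $J_0$ are compact. Finally, every network with $\dim\K\le1$ has $J\ge\Jal(\sigma^2)$.
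\end{lemma}

\begin{proof}
We minimize over $(\mu,\nu)$ as in \citet{vr}. Let $p=\mu\nu$. The arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
j_s\ge J_0+\frac{p^2}{4c}-|p|\,h_s(c)\ge J_0-c\,[h_s(c)]_+^2,
\end{equation}
with equality throughout when $\kappa\mu^2=(\kappa+\frac s{2c})\nu^2$ and $p=2c[h_s(c)]_+$. The right side tends to $J_0$ as $c\to0$ or $c\to\infty$, and $j_s\ge\frac\kappa2(\mu^2+\nu^2)$. This proves compactness, and hence the existence of a nontrivial minimizer when $s<\scrit$.

At a critical point with $(\mu,\nu)\ne0$, the equation $\mu\partial_\mu j_s=\nu\partial_\nu j_s$ gives $\kappa\mu^2=(\kappa+\frac s{2c})\nu^2$. Then $\mu\partial_\mu j_s=0$ gives $p=2ch_s(c)>0$. Thus $s<\scrit$, and $(\mu,\nu)$ is one of the two minimizers at this value of $c$. These depend smoothly on $c$, so $\partial_cj_s=0$ says that $\sqrt c\,h_s(c)$ is stationary. In terms of $x=\sqrt c$, this function is
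\[
\frac x{c_*+x^2}-\sqrt{\kappa^2x^2+\kappa s/2}\ .
\]
It is strictly concave on $(0,\sqrt{c_*}]$ and has negative derivative on $[\sqrt{c_*},\infty)$. It therefore has at most one stationary point, and that point has $c<c_*$.

For the last claim, assume $J$ is finite. If $\dim\K\le1$, then $g=ve^{-ct}$ for some $c>0$. Since $v^\top Sv\ge\sigma^2|v|^2$ and $|u||v|\ge|u^\top v|$, the lower bounds in Eq.~\ref{eq:amgm} hold for $J$ with $s=\sigma^2$ and $p=u^\top v$.
\end{proof}

For a unit eigenvector $e$ of $S$, the reflection $R=2ee^\top-I$ commutes with $S$. Hence $J$ is invariant under the isometry $(u,v,W)\mapsto(Ru,Rv,RWR)$, and $\nabla J$ is tangent to the fixed set of this map. That set consists of networks with $u,v\parallel e$ and $W$ block diagonal. On it, $J=j_s$ regardless of the block of $W$ orthogonal to $e$. This proves the ``if'' direction of Theorem \ref{thm:saddle}. It also recovers the fact that $\mathcal A_e$ is invariant and carries the gradient flow of $j_s$.

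\subsection{Noise forces exact alignment}

We differentiate $J$ along changes of state-space coordinates. This device is familiar from minimum-noise filter design \citep{mullis} and from balance laws in deep learning \citep{kunin}. Let $Q:=\int_0^\infty gg^\top dt$. For any matrix $X$, the curve
\[
\epsilon\mapsto(u,v,A)_\epsilon=\big(e^{\epsilon X}u,\ e^{-\epsilon X^\top}v,\ e^{\epsilon X}Ae^{-\epsilon X}\big)
\]
preserves $f$ and sends $g$ to $e^{-\epsilon X^\top}g$. The derivative of $J$ along it at $\epsilon=0$ is
\begin{equation}\label{eq:balance}
J'=\operatorname{tr}\!\Big(X^\top\big[\kappa(uu^\top-vv^\top)-QS\big]\Big).
\end{equation}
Along the curve $u_\epsilon=(1+\epsilon)u$, the derivative is
\begin{equation}\label{eq:uscale}
J'=\|f\|^2-\langle f_*,f\rangle+\kappa|u|^2.
\end{equation}

\begin{lemma}\label{lem:rank}
Suppose $Q\succeq0$ is nonzero and $QS=\kappa(uu^\top-vv^\top)$. Then there is a unit eigenvector $e$ of $S$, with eigenvalue $s$, such that
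\[
Q=qee^\top,\qquad u=\mu e,\qquad v=\nu e,\qquad sq=\kappa(\mu^2-\nu^2)>0.
\]
\end{lemma}

\begin{proof}
The matrix $QS$ is symmetric, so $Q$ commutes with $S$ and $QS\succeq0$. Thus $uu^\top\succeq vv^\top$, which forces $v$ to be a multiple of $u$. The range of $Q$ is then the line through $u$. This line is invariant under $S$ because $Q$ and $S$ commute.
\end{proof}

Consider a nontrivial stable critical point. If $v=0$, then Eq.~\ref{eq:uscale} gives $u=0$, so we must have $v\ne0$ and $Q\ne0$. By Eq.~\ref{eq:balance} and Lemma \ref{lem:rank}, $g(t)$ is parallel to $e$ for all $t$. Hence $A^\top e=-ce$ for some $c>0$. Varying $\mu$, $\nu$, and the entry $e^\top Ae$ shows that $(\mu,\nu,c)$ is critical for $j_s$, so Lemma \ref{lem:aligned} applies.

\subsection{Loops lower the loss}

In an orthonormal basis beginning with $e$, write
\[
A^\top=\begin{pmatrix}-c&\beta^\top\\w&B\end{pmatrix}.
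\]
At the critical point, $w=0$ and $B$ is stable. Regard $J$ as a function of $(\beta,w)$. When $w=0$, we have $g=\nu e^{-ct}e$ for every $\beta$. The $L^2$ gradient of $J$ with respect to $g$ is then
\[
Mg-uf_*=\big[(\mu^2+s)\nu e^{-ct}-\mu e^{-c_*t}\big]e.
\]
To first order in $w$, the change in $e^\top g$ has Laplace transform $\nu\beta^\top(z-B)^{-1}w/(z+c)^2$. Pairing the two gives
\[
J=\Jal(s)+\beta^\top Gw+O(|w|^2),\qquad G:=\frac{(\mu^2+s)\nu^2}{4c^2}(c-B)^{-1}-\frac{\mu\nu}{(c+c_*)^2}(c_*-B)^{-1}.
\]
The two scalar coefficients are equal because $\partial_cj_s=0$. Therefore
\[
G=\frac{\mu\nu\,(c_*-c)}{(c+c_*)^2}(c-B)^{-1}(c_*-B)^{-1},
\]
which is invertible by Lemma \ref{lem:aligned}. Criticality in $w$ forces $\beta=0$, that is, $Ae=-ce$.

The Hessian in $(\beta,w)$ is the quadratic form $2\beta^\top Gw+w^\top Hw$ for some matrix $H$. For large $a$, it is negative definite on the $(N-1)$-dimensional subspace $\beta=-aGw$. This proves Theorem \ref{thm:saddle}.

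\section{Characterization of critical values at infinity}
\label{app:infinity}

This appendix proves Theorem \ref{thm:infinity}. The matrices $A_k$ may diverge, so we take limits of the functions $g_k$ instead. By hypothesis, the derivative of $J$ at $\theta_k$ tends to zero along any curves of speed $O(1+|W_k|)$ on which $J$ is finite and differentiable.

\subsection{Reduction to one direction}

Since $J(\theta_k)$ is bounded, so are $u_k$, $v_k$, and $\|g_k\|$. Start from any subsequence along which $J(\theta_k)$ converges. Passing to a further subsequence, we may assume that $u_k\to u$, $v_k\to v$, $Q_k\to Q$, and that $g_k$ converges weakly in $L^2$. Eqs.~\ref{eq:balance} and \ref{eq:uscale} give
\begin{equation}\label{eq:first}
QS=\kappa(uu^\top-vv^\top),\qquad\|f_k\|^2-\langle f_*,f_k\rangle+\kappa|u_k|^2\to0.
\end{equation}
If $Q=0$, then $g_k\to0$ in $L^2$. Eq.~\ref{eq:first} then gives $u=0$ and $v=0$, so $J(\theta_k)\to J_0$.

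Assume $Q\ne0$, and take $e,s,q,\mu,\nu$ from Lemma \ref{lem:rank}. Let $\phi_k:=e^\top g_k$, and let $\phi$ be its weak limit. Then $\|g_k-\phi_ke\|\to0$ and $\|\phi_k\|^2\to q$. Define
\[
m:=s+\mu^2,\qquad\ell:=m\phi-\mu f_*,\qquad\Lambda_k:=M_kg_k-u_kf_*,
\]
so that $\Lambda_k\to\ell e$ weakly.

\subsection{Four variations}

For $z>0$, let $(H_z\chi)(t):=\int_0^\infty e^{-zt'}\chi(t+t')\,dt'$. Note that $H_zg_k=e^{A_k^\top t}\hat g_k(z)$. We move $(v,A^\top)$ along straight lines with the velocities below. The last column is the resulting velocity of $g$.
\[
\begin{array}{c|c|c|c}
 & v' & (A^\top)' & g'\\ \hline
\text{(i)} & 0 & I & t\,g_k\\
\text{(ii)} & 0 & A_k^\top & t\,\dot g_k\\
\text{(iii)} & \hat g_k(z) & 0 & H_zg_k\\
\text{(iv)} & 0 & \hat g_k(z)\,e^\top & \phi_k*H_zg_k
\end{array}
\]
Since $\hat g_k(z)\in\K_k$, each line keeps $v$ in $\K_k$ and keeps $\K_k$ invariant under $A^\top$. The restriction of $A^\top$ to $\K_k$ stays stable near $\theta_k$. Hence $J$ is finite and smooth along each line, with
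\[
J'=\langle\Lambda_k,g'\rangle+\kappa v_k^\top v'.
\]
Since $|\hat g_k(z)|\le\|g_k\|/\sqrt{2z}$, all four speeds are $O(1+|W_k|)$ for fixed $z$. All four derivatives therefore tend to zero.

\paragraph{Variation (i) controls the tails.} It gives $\int_0^\infty t\,g_k^\top M_kg_k\,dt=\langle tf_*,f_k\rangle+o(1)$, and the right side is bounded. Thus $g_k$ and $\Lambda_k$ are bounded in the weighted norm $\|\chi\|_{\text w}^2:=\int_0^\infty(1+t)|\chi|^2dt$. By H\"older's inequality, for every $R\ge0$,
\begin{equation}\label{eq:tails}
\int_R^\infty|\chi|^2dt\le\frac{\|\chi\|_{\text w}^2}{1+R},\qquad\int_R^\infty|\chi|^{3/2}dt\le\frac{\|\chi\|_{\text w}^{3/2}}{(1+R)^{1/2}}.
\end{equation}

\paragraph{Variation (ii) determines the energy.} Integration by parts gives
\[
\langle\Lambda_k,t\dot g_k\rangle=-\tfrac12\operatorname{tr}(M_kQ_k)+\langle f_*+t\dot f_*,f_k\rangle.
\]
In the limit,
\begin{equation}\label{eq:energy}
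\tfrac12mq=\mu\langle f_*+t\dot f_*,\phi\rangle.
\end{equation}
In particular, $\phi\ne0$.

\paragraph{Variations (iii) and (iv) pass to the limit.} The functions $H_zg_k$ are uniformly bounded, and they converge pointwise to $(H_z\phi)e$ by weak convergence. Minkowski's inequality gives $\|H_zg_k\|_{\text w}\le\|g_k\|_{\text w}/z$. By Eq.~\ref{eq:tails}, the convergence therefore holds in both $L^2$ and $L^{3/2}$. Variation (iii) now yields
\begin{equation}\label{eq:iii}
\langle\ell,H_z\phi\rangle+\kappa\nu\,(H_z\phi)(0)=0.
\end{equation}

For (iv), we need the limit of $\langle\Lambda_k,\phi_k*H_zg_k\rangle$. By the inequalities of Young and H\"older, this trilinear expression is bounded by the product of the $L^{3/2}$ norms of its three arguments. We may thus replace $H_zg_k$ by its limit. By Eq.~\ref{eq:tails}, we may also cut off $\Lambda_k$ at a large time $R$, with an error that is small uniformly in $k$. On $[0,R]$, the functions $\phi_k*H_z\phi$ converge pointwise and boundedly to $\phi*H_z\phi$, and hence converge in $L^2$. Pairing with the weakly convergent $\Lambda_k$ and letting $R\to\infty$ gives
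\begin{equation}\label{eq:iv}
\langle\ell,\phi*H_z\phi\rangle=0.
\end{equation}

\subsection{Counting interpolation conditions}

The next step adapts the Hermite interpolation conditions of optimal model reduction \citep{meier} to a weak limit with a readout penalty.

By the Cayley--Hamilton theorem, each $\phi_k$ solves a homogeneous constant-coefficient differential equation of order at most $N$. Normalize its coefficient vector to unit length, and pass to a subsequential limit in the sense of distributions. This shows that $\phi$ solves a nonzero equation of the same kind. Since $\phi\in L^2$ is nonzero, $\hat\phi=a/d$ for coprime polynomials with $n:=\deg d>\deg a$, and all roots of $d$ lie in the open left half-plane.

Let $V$ be the span of the left translates of $\phi$. It consists of the functions with Laplace transform $p/d$, where $\deg p<n$. The functions $H_z\phi$ with $z>0$ also span $V$. Indeed, by uniqueness of the Laplace transform, a linear functional on $V$ that vanishes on all of them vanishes on every translate of $\phi$. By Eqs.~\ref{eq:iii} and \ref{eq:iv}, the functional
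\[
\mathcal L(\chi):=\langle\ell,\chi\rangle+\kappa\nu\chi(0)
\]
vanishes on $V+\phi*V$. Here we used that convolutions vanish at $t=0$.

Elements of $V+\phi*V$ have transforms $(p_1d+p_2a)/d^2$ with $\deg p_1,\deg p_2<n$. Since $a$ and $d$ are coprime, these numerators range over all polynomials of degree below $2n$. Extend $\mathcal L$ complex-linearly. It then vanishes on $t^ie^{\lambda t}$ whenever $\lambda$ is a root of $d$ and $i$ is less than twice its multiplicity. In other words, the rational function
\[
\Psi(z):=\mathcal L(e^{-zt})=m\frac{a(z)}{d(z)}-\frac\mu{z+c_*}+\kappa\nu
\]
has at least $2n$ zeros in the right half-plane, counted with multiplicity.

The polynomial $(z+c_*)d(z)\Psi(z)$ has degree at most $n$ if $\nu=0$, and degree exactly $n+1$ otherwise. Only two cases are possible:
\begin{equation}\label{eq:cases}
\boxed{\ \nu=0\ \text{ and }\ \phi=\mu f_*/m,\qquad\text{or}\qquad\nu\ne0\ \text{ and }\ n=1\ }\ .
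\end{equation}

\subsection{Identifying the limiting loss}

The function $t\dot\phi$ is a combination of the functions $t^ie^{\lambda t}$ above, and it vanishes at $t=0$. Hence $\langle\ell,t\dot\phi\rangle=0$. After integration by parts, this reads $\frac12m\|\phi\|^2=\mu\langle f_*+t\dot f_*,\phi\rangle$. Comparison with Eq.~\ref{eq:energy} gives $\|\phi\|^2=q$. Therefore $g_k\to\phi e$ strongly in $L^2$, and we may pass to the limit in Eq.~\ref{eq:J}.

\paragraph{The first case.} Here $q=2J_0\mu^2/m^2$, while $sq=\kappa\mu^2$ by Lemma \ref{lem:rank}. With $\rho=\mu^2/s>0$, these give $1+\rho=m/s=(2c_*\kappa s)^{-1/2}$. By Eq.~\ref{eq:square},
\[
J(\theta_k)\to\frac{J_0}{1+\rho}+\frac{\kappa s\rho}2=\Jopt(s).
\]

\paragraph{The second case.} Here $\phi=\phi(0)e^{-ct}$ with $c>0$. The second relation in Eq.~\ref{eq:first} becomes
\begin{equation}\label{eq:mu}
\mu^2q-\mu\langle f_*,\phi\rangle+\kappa\mu^2=0.
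\end{equation}
Substituting $\kappa\mu^2=sq+\kappa\nu^2$ gives $\langle\ell,\phi\rangle+\kappa\nu^2=0$. Since $\mathcal L(\phi)=0$ and $\nu\ne0$, it follows that $\phi(0)=\nu$. Thus $J(\theta_k)\to j_s(\mu,\nu,c)$.

At this point $\partial_\nu j_s=\mathcal L(e^{-ct})=0$ and $\partial_cj_s=-\nu\mathcal L(te^{-ct})=0$. Eq.~\ref{eq:mu} says that $\mu\partial_\mu j_s=0$, and $\mu\ne0$. By Lemma \ref{lem:aligned}, the limit is $\Jal(s)$. This proves Theorem \ref{thm:infinity}.

\section{Convergence below the aligned loss}
\label{app:conv}

This appendix constructs learning trajectories and proves Theorem \ref{thm:conv}.

\subsection{Learning trajectories}

The minimum in Eq.~\ref{eq:prox} exists because $J$ is nonnegative and lower semicontinuous. Let $\delta_k:=|\theta_k-\theta_{k-1}|/\eta$. First-order optimality shows that $\theta_k$ is $\delta_k$-critical. Comparison with the candidate $\theta_{k-1}$, followed by the Cauchy--Schwarz inequality, gives
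\begin{equation}\label{eq:descent}
J(\theta_{k-1})-J(\theta_k)\ge\tfrac\eta2\delta_k^2,\qquad|\theta_k-\theta_l|\le\sqrt{2J(\theta_0)\,|k-l|\,\eta}\ .
\end{equation}
Learning trajectories therefore exist by the Arzel\`a--Ascoli theorem, and they satisfy $|\theta(\tau)-\theta(0)|\le\sqrt{2J(\theta_0)\tau}$.

Suppose the gradient flow is defined on $[0,\tau_1]$. Its image has a compact neighborhood of stable networks, on which $\nabla J$ is Lipschitz. The steps have length $O(\sqrt\eta)$, and inside this neighborhood they are the implicit Euler steps $\theta_k=\theta_{k-1}-\eta\nabla J(\theta_k)$. The usual discrete Gr\"onwall estimate shows that they converge uniformly to the flow on $[0,\tau_1]$.

\subsection{Learning does not stall between critical values}

The following is a version of the standard link between gradient flows and generalized critical values \citep[see][]{kranz}, made uniform in the step size.

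\begin{lemma}\label{lem:stall}
Let $a<b$, and suppose $[a,b]$ is disjoint from $\mathcal V$. If the gradient flow has $J(\theta(\tau_1))<b$ for some $\tau_1$, then every learning trajectory has $J(\theta(\tau))\le a$ for all large $\tau$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:infinity}, there is a $\delta>0$ such that no network with loss in $[a,b]$ is $\delta/(1+|W|)$-critical. By Eq.~\ref{eq:descent}, every iterate with $k\ge1$ and loss in $[a,b]$ then has $\delta_k^2\ge C^{-1}/(1+k\eta)$, where $C$ is independent of $\eta$.

Let $k_1=\lfloor\tau_1/\eta\rfloor$. For small $\eta$, we have $J(\theta_{k_1})<b$. If $J(\theta_{k_2})\ge a$ for some $k_2>k_1$, then
\[
b-a\ge\frac1{2C}\sum_{k=k_1+1}^{k_2}\frac\eta{1+k\eta}\ge\frac1{2C}\log\frac{1+k_2\eta}{1+\tau_1+\eta}.
\]
This bounds $k_2\eta$ independently of $\eta\le1$. After that time all iterates have loss below $a$, and lower semicontinuity of $J$ gives the claim.
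\end{proof}

\subsection{The limiting loss}

The functions $\Jal$ and $\Jopt$ are nondecreasing in $s$. Let $\bar s$ be the largest eigenvalue of $S$ with $\Jopt(\bar s)<\Jal(\sigma^2)$. There is one, because the flow reaches a loss below $\Jal(\sigma^2)$ and $J\ge\Jopt(\sigma^2)$. Taking $c=c_*$ in Eq.~\ref{eq:Jal} gives
\[
\Jal(\sigma^2)\le J_0-J_0\left[1-\sqrt{2c_*\kappa(\sigma^2+2c_*\kappa)}\right]_+^2=\Jopt(\sigma^2+2c_*\kappa).
\]
Hence $\bar s<\sigma^2+2c_*\kappa$.

No element of $\mathcal V$ lies strictly between $\Jopt(\bar s)$ and $\Jal(\sigma^2)$. Applying Lemma \ref{lem:stall} to closed subintervals gives $\limsup J\le\Jopt(\bar s)$. Under Eq.~\ref{eq:gap} we have $\bar s=\sigma^2$, so Eqs.~\ref{eq:global} and \ref{eq:limit} follow from Theorem \ref{thm:opt}.

If the flow is defined for all time, its loss decreases to a limit. That limit belongs to $\mathcal V$, since otherwise Lemma \ref{lem:stall} would apply to a small interval around it. Being below $\Jal(\sigma^2)$, it equals $\Jopt(s)$ for an eigenvalue $s\le\bar s$.

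Finally, let $N=2$, and suppose the flow has a finite maximal time of existence. Since $\int|d\theta/d\tau|^2d\tau\le J(\theta(0))$, the parameters converge at that time. The limiting network is not stable, and its loss is below $\Jal(\sigma^2)$ by lower semicontinuity. Because $A^\top$ is stable on $\K$, this network has $\dim\K\le1$. This contradicts Lemma \ref{lem:aligned} and completes the proof of Theorem \ref{thm:conv}.

\section{Alignment and escape from small initial weights}
\label{app:rich}

This appendix proves Theorem \ref{thm:rich}. Write $z=(u,v)$ and $\xi=(z_0,W_0)$.

\subsection{Dynamics near the origin}

The function $J-J_0$ is the sum of a quadratic form and a quartic form in $z$, with coefficients analytic in $W$. Near the origin, the flow therefore has the form
\[
\frac{dz}{d\tau}=Lz+F(z,W),\qquad\frac{dW}{d\tau}=G(z,W),\qquad
L=\begin{pmatrix}-\kappa I&\frac{1}{c_*+\gamma}I\\[2pt]\frac1{c_*+\gamma}I&-\kappa I-\frac1{2\gamma}S\end{pmatrix},
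\]
where $F(0,W)=0$ and
\begin{equation}\label{eq:FG}
|\partial_zF|\le C(|W|+|z|^2),\qquad|\partial_WF|+|\partial_zG|\le C|z|,\qquad|G|+|\partial_WG|\le C|z|^2.
\end{equation}
As computed by \citet{vr}, the eigenvalues of the symmetric matrix $L$ are
\[
-\kappa-\frac s{4\gamma}\pm\sqrt{\frac{s^2}{16\gamma^2}+\frac1{(c_*+\gamma)^2}}\ ,
\]
where $s$ ranges over the eigenvalues of $S$. The upper branch is strictly decreasing in $s$. The largest eigenvalue $\lambda$ has the sign of $\sesc-\sigma^2$, and its eigenvectors have the form $(a_1e,a_2e)$ with $Se=\sigma^2e$.

Suppose $\lambda<0$. As long as $|W|+|z|^2$ is below a small constant, we have $|z(\tau)|\le|z(0)|e^{\lambda\tau/2}$ and $|W(\tau)|\le|W(0)|+C|z(0)|^2$. For small $\epsilon$, these bounds keep $|W|+|z|^2$ below that constant forever. This proves part (a).

\subsection{The flow approaches an aligned solution}

Suppose $\lambda>0$. Let $\zeta$ be the projection of $z_0$ onto the top eigenspace of $L$. Almost surely $\zeta\ne0$, and we fix such a $\xi$. Let $\bar\theta$ be the flow started at $z=\epsilon\zeta$ and $W=0$. It stays in $\mathcal A_e$, where $e$ is the least noisy direction determined by $\zeta$.

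Fix a small $r>0$, and set
\[
\omega(\tau):=\epsilon e^{\lambda\tau},\qquad T:=\lambda^{-1}\log(r/\epsilon),\qquad y:=z/\omega,\qquad\bar y:=\bar z/\omega.
\]
Constants below may depend on $\xi$, but not on $r$ or $\epsilon$. Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
y(\tau)=e^{(L-\lambda)\tau}z_0+\int_0^\tau e^{(L-\lambda)(\tau-\tau')}\frac{F(z,W)}{\omega}\,d\tau',
\end{equation}
and the exponentials in it are contractions.

\paragraph{Both solutions stay small.} As long as $\tau\le T$ and $|y|\le2|z_0|$, Eq.~\ref{eq:FG} gives $|W|\le C(\epsilon+\omega^2)$. The integral in Eq.~\ref{eq:duhamel} is then at most $C(\epsilon T+r^2)$. For small $r$ and $\epsilon$, these bounds therefore persist on $[0,T]$.

The same argument applies to $\bar\theta$, and it gives $\bar y(T)=\zeta+O(r^2)+o(1)$ as $\epsilon\to0$. Consequently
\[
J(\bar\theta(T))=J_0-\tfrac12\lambda r^2|\zeta|^2+O(r^4)+o(1).
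\]
By Lemma \ref{lem:aligned}, for small $r$ and all sufficiently small $\epsilon$, the point $\bar\theta(T)$ lies in a compact set $\mathcal C\subset\mathcal A_e\cap\{J<J_0\}$ that does not depend on $\epsilon$.

\paragraph{Their difference vanishes.} Choose $0<b\le\lambda$ no larger than the gap between $\lambda$ and the other eigenvalues of $L$. Then $|e^{(L-\lambda)\tau}(z_0-\zeta)|\le|z_0|e^{-b\tau}$. Define
\[
D:=\max_{0\le\tau\le T}\Big[|y-\bar y|-|z_0|e^{-b\tau}\Big]_+ .
\]
By Eq.~\ref{eq:FG}, $|G(z,W)-G(\bar z,\bar W)|\le C\omega^2(|y-\bar y|+|W-\bar W|)$. Gr\"onwall's inequality then gives
\[
|W-\bar W|\le C\big[\epsilon+\omega^2(D+e^{-b\tau})\big].
\]
By Eq.~\ref{eq:FG} again, $|F(z,W)-F(\bar z,\bar W)|/\omega$ obeys a bound of the same form. Subtracting the two Duhamel formulas yields
\[
D\le C\big[\epsilon T+r^2(D+e^{-bT})\big].
\]
Fix $r$ so that $Cr^2\le1/2$. As $\epsilon\to0$, we have $T\to\infty$ and $\epsilon T\to0$. Hence $D\to0$ and $|\theta(T)-\bar\theta(T)|\to0$.

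\paragraph{The aligned flow does the rest.} Let $\Sigma$ be the compact set of minimizers of $J$ on $\mathcal A_{e'}$, as $e'$ ranges over unit vectors with $Se'=\sigma^2e'$. Let $U$ be an open neighborhood of $\Sigma$.

By Lemma \ref{lem:aligned}, the flow from any point of $\mathcal C$ stays in a compact set whose only critical points lie in $\Sigma$. It therefore enters $U$. By continuous dependence on initial conditions, so does the flow from every point in some neighborhood of $\mathcal C$. Thus, for almost every $\xi$, the flow from $\epsilon\xi$ enters $U$ for all small $\epsilon$. By dominated convergence, it enters $U$ with probability tending to one.

\subsection{The flow falls below the aligned loss}

Each $p\in\Sigma$ is a critical point with $J(p)=\Jal(\sigma^2)$, and its Hessian has a negative eigenvalue by Theorem \ref{thm:saddle}. Two classical results provide a ball $U_p$ around $p$ with the following properties.
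\begin{enumerate}
\item By the center-stable manifold theorem \citep[Theorem III.7]{shub}, applied to the time-one map, the points whose forward orbits stay in $U_p$ lie in a $C^1$ submanifold $D_p$ of positive codimension.
\item By the {\L}ojasiewicz inequality for analytic functions \citep[see][]{absil}, there are $C>0$ and $\alpha\in(0,1)$ such that $|J-J(p)|^\alpha\le C|\nabla J|$ on $U_p$.
\end{enumerate}
By the second property, a flow segment in $U_p$ that starts at $\theta$ and keeps $J\ge J(p)$ has length at most $C(J(\theta)-J(p))^{1-\alpha}/(1-\alpha)$. There is thus a smaller ball $U_p'$ such that a flow line entering $U_p'$ either reaches a loss below $J(p)$ or stays in $U_p$ forever.

Cover $\Sigma$ by finitely many balls $U_p'$, and let $U$ be their union. A flow line that enters $U$ and never gets below $\Jal(\sigma^2)$ must lie in one of the corresponding sets $D_p$ at some integer time. The flow maps are diffeomorphisms onto their images, so the initial conditions with this property form a Lebesgue null set, as in \citet{panageas}.

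For every $\epsilon$, the random vector $\epsilon\xi$ avoids this null set almost surely. Since the flow enters $U$ with probability tending to one, part (b) of Theorem \ref{thm:rich} follows.

\end{document}
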